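\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Wopt}{W^\star}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Limits of Dutch Auctions in Multi-Asset Intent Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intent markets on blockchains often sell a user's order to competing solvers by
Dutch auction. Chitra, Kulkarni, Pai, and Diamandis showed that, in a convex
model with one asset for sale, one such auction maximizes welfare. They left the
case of several assets open. We determine how far their result extends. In our
model, $d$ divisible assets are sold to $n$ solvers with concave utilities.
Solvers truthfully answer each broadcast price vector with a bundle no larger
than the order, and trades settle at the end. We show that the largest fraction
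of optimal welfare that $R$ successive Dutch auctions can guarantee is
$\min\{1,\,R/n+R^2/d\}$, up to factors polylogarithmic in $nd$. Up to such
factors, therefore, $\min\{n,\sqrt d\}$ auctions are necessary and sufficient for
any fixed fraction in $(0,1)$. The impossibility result allows randomization and
a separate adaptive clock for each asset, while the matching mechanism is
deterministic. When the number of solvers is unbounded, the best deterministic
guarantee is $\Theta(R/d)$ for $R\le d$, and its supremum for a single auction is
exactly $1/d$.
\end{abstract}

\section{Introduction}

Many trades on blockchains are now executed through \emph{intents}. A user states
what they want to sell, and third parties called \emph{solvers} compete to fill
the order on better terms than the public constant function market makers
(CFMMs). Protocols such as UniswapX organize this competition as a Dutch auction,
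in which a public price falls until solvers accept it. Orders and batches of
orders may involve many assets, so it is natural to ask whether falling prices
can allocate a whole basket.

\paragraph{Dutch auctions as dual methods.}
Chitra, Kulkarni, Pai, and Diamandis~\cite[\S3]{CKPD} justify the Dutch auction
through convex optimization. When one asset is sold for a numeraire, the dual of
the welfare problem has a single variable, the price. Lowering this price and
collecting the solvers' quantities solves the dual, and the quantities give the
optimal allocation. They note that the argument breaks down with several assets,
since price vectors are only partially ordered, and they suggest that a form of
coordinate descent might work instead.

\paragraph{Counting auctions.}
The multi-asset problem is still convex, so standard methods solve it if prices
may move freely. The question is how much of the Dutch format survives. Any
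sequence of price vectors splits into Dutch auctions if we start a new auction
whenever some price rises. We therefore count auctions, and we allow arbitrarily
many price steps inside each one. A lower bound on this count applies to
coordinate descent and to every other method that broadcasts prices and collects
quantities.

\paragraph{Monotone auctions without blockchains.}
For substitutes, monotone price adjustment finds efficient
allocations~\cite{KC}. The closest work to ours is by Blumrosen and
Nisan~\cite{BN10}, who study indivisible items with complementarities. They show
that ascending item-price auctions may capture only a vanishing fraction of
optimal welfare. The working paper version also compares ascending with
descending auctions, and one price path with several. We share their starting
point, which is that a monotone path can be denied information. Bousquet et
al.~\cite{BCHV} give polylogarithmic guarantees for the ascending combinatorial
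clock auction when bundles are small. Our setting has no integrality gap, and it
resembles the linear relaxations that unrestricted demand queries can
solve~\cite{BN09}. We know of no earlier tight tradeoff between welfare and the
number of descending paths in this setting.

\paragraph{Tools from optimization.}
Our main lower bound adapts Nemirovski's staircase of affine functions~\cite{Nem}
to monotone paths. Our mechanism builds on multiplicative weights for fractional
packing~\cite{PST,GK}, with a floor on the weights as in~\cite{HW}. The use of a
second potential to limit bad iterations follows the width reduction of
Christiano et al.~\cite{CKMST}. Recent work relates oracle complexity to the
movement of the queries in a norm~\cite{MG}, whereas we restrict the direction in
which they move.

\paragraph{This paper.}
We study $d$ divisible assets and $n$ solvers with concave utilities. As
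in~\cite[\S3]{CKPD}, all solvers see the same prices and answer truthfully, and
trades settle at the end. No solver may ask for more than the order. We have
three results.

First, we construct markets in which no deterministic mechanism with $R$ auctions
obtains more than an $O(R/n+R^2/d)$ fraction of optimal welfare. The same holds
for randomized mechanisms, with $R+\log d$ in place of $R$.

Second, we match this bound, up to factors polylogarithmic in $nd$. The term
$R/n$ comes from standard multiplicative weights. The term $R^2/d$ needs a new
mechanism, which pauses the clocks of assets that are in demand. In the range
where this term dominates, the guarantee grows quadratically in the number of
auctions.

Third, we show that the quadratic gain disappears for deterministic mechanisms
when there are exponentially many solvers. In particular, with no bound on $n$, a
single deterministic auction guarantees at most $1/d$. One common clock for all
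assets already approaches this value.

\section{A multi-asset model}\label{sec:model}

A user sells $d\ge2$ assets for a numeraire. We choose units so that the order is
$\ones$, the vector of all ones. Vector inequalities hold coordinatewise, $e_i$
is the $i$th unit vector, and $\ones_S$ is the indicator vector of a set $S$.

\subsection{Social welfare}

\paragraph{Solvers and the user.}
Solver $k=1,\dots,n$ has a net utility $w_k=u_k-c_k$ on $[0,1]^d$. This function
is closed and concave, may take the value $-\infty$, and satisfies $w_k(0)=0$.
The CFMMs pay the user $G(x)$ for a bundle $x$, where $G$ is closed, concave, and
nondecreasing, with $G(0)=0$. We treat them as a participant with $w_0=G$ and
write $N=n+1$. The optimal welfare is
\[
\Wopt=\max\Big\{\sum_{k=0}^n w_k(x_k)\ \Big|\ x_k\ge0,\ \sum_{k=0}^n x_k\le\ones\Big\}.
\]
Any unallocated assets can be sent to the CFMMs without reducing welfare.

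\paragraph{Mechanisms.}
When a price vector $\nu\ge0$ is posted, each participant replies with a
maximizer $x_k(\nu)$ of $w_k(x)-\nu^Tx$ over $[0,1]^d$. A \emph{Dutch auction} is
a finite sequence of posted prices $\nu^1\ge\nu^2\ge\cdots$. A \emph{mechanism
with $R$ auctions} runs at most $R$ of these in succession and then outputs a
feasible allocation. Each price, and the allocation, may depend arbitrarily on
earlier replies. The allocation need not consist of bundles that were requested.

The mechanism knows $n$, $d$, $G$, and a starting price $P$ at which nobody buys,
meaning that $w_k(x)<P\,\ones^Tx$ for all $k$ and all $x\ne0$. We measure the
numeraire in units small enough that $\Wopt\ge1$. The value of $P$ will affect
only the number of steps inside an auction. A mechanism \emph{guarantees} $\rho$
if its expected welfare is at least $\rho\Wopt$ in every such market, however
solvers break ties.

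\paragraph{Surplus.}
Define the total demand, value, and surplus at $\nu$ by
\[
z(\nu)=\sum_k x_k(\nu),\qquad W(\nu)=\sum_k w_k(x_k(\nu)),\qquad
\pi(\nu)=W(\nu)-\nu^Tz(\nu).
\]
Then $0\le z(\nu)\le N\ones$, and $\pi$ is nonnegative and nonincreasing. Every
participant could request its bundle in an optimal allocation, and no single
participant has value above $\Wopt$. Hence
\begin{equation}\label{eq:dual}
\Wopt-\ones^T\nu\le\pi(\nu)\le N\Wopt.
\end{equation}
Every participant could also repeat at prices $q$ its reply to $\nu$, so
\begin{equation}\label{eq:subgrad}
\pi(q)\ge\pi(\nu)+z(\nu)^T(\nu-q).
\end{equation}
Solvers report only quantities. However, by adding price steps to an auction, the
mechanism can compute a lower estimate of $\pi$ at each posted price, to any
additive accuracy fixed before that auction starts. This is derived in
Appendix~\ref{app:values}.

\paragraph{Mixing replies.}
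Suppose prices $\nu^u$ have been posted, and weights $c_u\ge0$ satisfy
$\sum_uc_u\le1$ and $\sum_uc_uz(\nu^u)\le\ones$. Then
$x_k=\sum_uc_ux_k(\nu^u)$ is feasible. By concavity and $w_k(0)=0$, its welfare
is at least $\sum_uc_uW(\nu^u)$.

\subsection{One clock}

The auction of~\cite{CKPD} applies directly if we fix the relative prices of the
assets. We record a version with finite price steps.

\begin{lemma}\label{lem:clock}
Let $p>0$ satisfy $\ones^Tp=1$, and let $0<\epsilon<1$. One Dutch auction finds a
convex combination $(\bar W,\bar z)$ of the observed pairs $(W,z)$ with
$\bar W\ge(1-\epsilon)\Wopt$ and $p^T\bar z\le1$.
\end{lemma}

\begin{proof}
Post $tp$, starting with $tp\ge P\ones$ and multiplying $t$ by $1-\epsilon$ at
each step. Stop when $p^Tz\ge1$ or $t\le\epsilon$. By~\eqref{eq:dual}, each reply
satisfies $W\ge\Wopt-t(1-p^Tz)$. If we stop with $p^Tz<1$, the last reply has
$W\ge\Wopt-\epsilon\ge(1-\epsilon)\Wopt$.

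Otherwise, mix the last two replies, at $t$ and $t'=t/(1-\epsilon)$, so that
$p^T\bar z=1$. Averaging their inequalities gives $\bar W\ge\Wopt-(t'-t)$. Since
$\pi\ge0$, we also have $\bar W\ge t$. Therefore $\Wopt\le\bar W/(1-\epsilon)$.
\end{proof}

With $p=\ones/d$ we have $\bar z\le\min\{d,N\}\ones$. Scaling the mixture down
shows that one auction guarantees $(1-\epsilon)/\min\{d,N\}$.

\section{A lower bound on the number of auctions}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n,R\ge1$ and $d\ge2$. A deterministic mechanism with $R$ auctions guarantees
at most
\[
\max\{6R/n,\ 48R^2/d\}.
\]
A randomized one guarantees at most $\max\{6s/n,\,48s^2/d\}+1/d$, where
$s=4R+\lceil8\ln d\rceil$. Both bounds hold even if $G=0$ and all utilities are
nondecreasing and piecewise linear.
\end{theorem}

In our construction, each solver has one private use for the assets, and these
uses are compatible. All solvers also share a list of more attractive
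\emph{decoys}, which compete for a few assets. A solver reveals its private use
only when all of those few assets are expensive. The mechanism must decide which
assets to keep expensive before it sees any demand in the current auction.

\subsection{The market}

\paragraph{Menus.}
An \emph{option} is a pair $(b,v)$ of a bundle and a value. A finite menu of
options $(b_o,v_o)$, which always includes the empty option $(0,0)$, defines the
utility
\[
w(x)=\max\Big\{\sum_o\mu_ov_o\ \Big|\ \sum_o\mu_ob_o\le x,\ \mu\ge0,\ \sum_o\mu_o=1\Big\}.
\]
This function is concave, nondecreasing, and piecewise linear. Two facts follow
from the definition. First, the bundle of an option with the largest surplus
$v_o-\nu^Tb_o$ is a valid reply to $\nu$. Our solvers reply in this way, breaking
ties in a fixed order. Second, if $\ell\ge0$ satisfies $v_o\le\ell^Tb_o$ for all
$o$, then $w(x)\le\ell^Tx$.

\paragraph{Decoys and private options.}
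Let $s=R$ in the deterministic case, and set $A=4s$ in both cases. The bounds are
trivial if $A>d$. Otherwise let $n'=\min\{n,\lfloor d/A\rfloor\}$. We use $n'$
solvers and a set $I$ of $An'$ assets. The remaining solvers have only the empty
option, and nobody values the remaining assets.

The market is specified by assets $h_1,\dots,h_s\in I$, not necessarily distinct,
and by a partition of $I$ into sets $S_1,\dots,S_{n'}$ of size $A$. Each of the
$n'$ solvers has the decoys
\[
\Big(\tfrac12\big(e_{h_j}+\ones_I/n'\big),\ \tfrac12\big(A+4(s+1-j)\big)\Big),
\qquad j=1,\dots,s.
\]
Solver $k$ also has the private option
\[
\Big(\tfrac12\big(\ones_{S_k}+\ones_I/n'\big),\ \tfrac12A\Big).
\]
All of these bundles lie in $[0,1]^d$.

\paragraph{Welfare.}
The private bundles sum to $\ones_I$, so $\Wopt\ge An'/2$. Let
$H=\{h_1,\dots,h_s\}$. Each decoy has value at most $A$, so
$\ell=\ones_{S_k}+2A\ones_H$ satisfies $v\le\ell^Tb$ for every option of solver
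$k$. Thus $P=3d$ is a valid starting price, and every feasible allocation has
welfare at most
\begin{equation}\label{eq:blind}
2As+\sum_{k=1}^{n'}\ones_{S_k}^Tx_k.
\end{equation}
Suppose the partition is uniformly random and independent of the allocation. Each
asset in $I$ lies in $S_k$ with probability $1/n'$, so the sum
in~\eqref{eq:blind} has expectation at most $|I|/n'=A$. The expected fraction of
optimal welfare is then at most
\begin{equation}\label{eq:ratio}
\frac{2As+A}{An'/2}=\frac{4s+2}{n'}\le\max\Big\{\frac{6s}{n},\frac{48s^2}{d}\Big\},
\end{equation}
where we used $\lfloor d/A\rfloor\ge d/(8s)$. It remains to show that the
mechanism learns nothing about the partition.

\subsection{What an auction reveals}

\paragraph{Replies.}
Let $\bar\nu$ be the average price of the assets in $I$. Twice the surplus of
decoy $j$, and twice that of solver $k$'s private option, are respectively
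\[
A(1-\bar\nu)+4(s+1-j)-\nu_{h_j}
\qquad\text{and}\qquad
A(1-\bar\nu)-\ones_{S_k}^T\nu.
\]
These formulas have two consequences.
\begin{enumerate}
\item If $\bar\nu>2$, every nonempty option has negative surplus, so all replies
are zero.
\item If $\nu_{h_j}<4$, twice the surplus of decoy $j$ exceeds
$A(1-\bar\nu)+4(s-j)$. It is then strictly better than every later decoy and
every private option.
\end{enumerate}

\paragraph{One guess per auction.}
Fix the mechanism's random choices. Consider the first price in auction $r$ with
$\bar\nu\le2$, and let $E_r=\{i\in I:\nu_i\ge4\}$ at that price. If there is no
such price, or no such auction, let $E_r=\emptyset$. Prices are nonnegative, so
$|E_r|\le|I|/2$. By the first consequence, $E_r$ is determined by the replies in
earlier auctions. Since prices only fall, every asset in $I\setminus E_r$ costs
less than $4$ for the rest of auction $r$.

Set $J_0=0$, and let $J_r$ be the first index $j$ with $J_{r-1}<j\le s$ and
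$h_j\notin E_r$. Set $J_r=\infty$ if there is none. If $J_r$ is finite, the two
consequences show that every reply in auction $r$ is the best of the empty option
and decoys $1,\dots,J_r$.

We can therefore reproduce the interaction while reading $h_1,h_2,\dots$ in
order. Having read up to $J_{r-1}$, we compute $E_r$, read on until we reach
$J_r$, and then compute all replies in auction $r$. This procedure never uses the
partition. Hence the event $J_R<\infty$ does not depend on the partition, and on
this event neither does the allocation.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a deterministic mechanism, choose $h_r\in I\setminus E_r$ for $r=1,\dots,R$
in turn. Then $J_R=R$, so~\eqref{eq:ratio} holds on average over partitions, and
therefore for some partition.

For a randomized mechanism, draw the $h_j$ and the partition uniformly and
independently. In the procedure above, $h_j$ is compared with a set of size at
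most $|I|/2$ that is determined by $h_1,\dots,h_{j-1}$. (After $J_R$, compare it
with the empty set.) Given the past, it lies outside this set with probability at
least $1/2$. The number of such successes thus stochastically dominates a
binomial variable $B$ with parameters $s$ and $1/2$. Since $R\le s/4$,
Hoeffding's inequality gives
\[
\Pr(J_R=\infty)\le\Pr(B<s/4)\le e^{-s/8}\le1/d.
\]
On this event the fraction of optimal welfare is at most one. Adding its
probability to~\eqref{eq:ratio} bounds the expected fraction in a random market,
and hence in some fixed market.
\end{proof}

\section{A matching mechanism}\label{sec:upper}

\begin{theorem}\label{thm:upper}
In the model of \S\ref{sec:model}, there are deterministic mechanisms with the
following guarantees.
\begin{enumerate}
\item[(a)] For every $R\ge1$, a mechanism with $R$ auctions guarantees
\[
\Omega\big(\min\{1,\ R/n+R^2/d\}\,/\log^4(2nd)\big).
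\]
\item[(b)] For every $0<\epsilon<1$, a mechanism with
$O\big(\epsilon^{-7/2}\min\{n,\sqrt d\}\log^3(2nd/\epsilon)\big)$ auctions
guarantees $1-\epsilon$.
\end{enumerate}
\end{theorem}

Multiplicative weights would raise the price of an asset that is in demand. A
Dutch auction can only pause that asset's clock while the others fall, so the
posted price lags behind the desired one. We will show that the lag stays small
if the mechanism ignores certain replies, and that it needs to ignore at most
half of them.

\subsection{Testing a welfare level}

\paragraph{Loads.}
Fix $0<\epsilon\le1/4$ and a guess $V\ge\Wopt/(16d)$, and rescale the numeraire
so that $V=1$. We add a coordinate $0$, which is never posted, to account for the
constraint $\sum_uc_u\le1$ on mixing weights. Vectors now have $D=d+1$
coordinates, and $\pi$ and $z$ ignore coordinate $0$.

At each price $\nu$ we compute an estimate $\hat\pi$ with
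$\pi(\nu)-\epsilon\le\hat\pi\le\pi(\nu)$. If $\hat\pi<\nu_0+\epsilon$, we
\emph{reject} the guess. By~\eqref{eq:dual}, this implies
\begin{equation}\label{eq:reject}
\Wopt\le\ones^T\nu+2\epsilon.
\end{equation}
Otherwise, we set $\hat W=\hat\pi+\sum_{i\ge1}\nu_iz_i\le W(\nu)$ and define the
\emph{load} $y=(1,z)/\hat W$. Since $\hat\pi\ge\nu_0+\epsilon$, we have
\begin{equation}\label{eq:load}
\nu^Ty\le1,\qquad y\le(N/\epsilon)\ones,\qquad \pi(\nu)\le2\hat W.
\end{equation}

Small loads give good allocations. Suppose a convex combination of loads
satisfies $\sum_u\mu_uy^u\le Y\ones$. Then the mixing weights
$c_u=\mu_u/(Y\hat W^u)$ are feasible and give welfare at least $1/Y$. The next
lemma, which we call an \emph{epoch}, is the main step in finding such a
combination.

\begin{lemma}\label{lem:epoch}
Let $p\ge\phi\ones>0$ and $\ones^Tp\le1$, and set $\Delta=\ln(16Nd/\phi)$. Let
$m\ge1$ be an integer and let $0<\eta\le\epsilon$ satisfy
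\[
\eta\le\max\Big\{\frac{\epsilon^2m}{N},\ \frac{\epsilon^2\phi m^2}{14\Delta(1+\ln m)}\Big\}.
\]
Using at most $m$ auctions, we can either reject the guess, in which case
$\Wopt\le1+6\epsilon$, or find an average $\bar y$ of loads with
\[
\sum_{i=0}^dp_ie^{\eta\bar y_i}\le1+e^\epsilon\eta.
\]
\end{lemma}

\subsection{Pausing the clocks}

We now prove Lemma~\ref{lem:epoch}.

\paragraph{Weights.}
We maintain weights $\omega$, initially equal to $p$, and always use prices
$\nu\le(1+\epsilon)\omega$. Some replies are \emph{kept}. The epoch ends at a
rejection or after $M$ replies are kept, where $M$ is specified below. After a
kept reply we update
\[
\omega_i^+=\omega_ie^{\alpha y_i},\qquad\alpha=\eta/M.
\]
It suffices to keep $M$ replies while ensuring that each of them satisfies
\begin{equation}\label{eq:lag}
\omega^+\le e^\epsilon\nu.
\end{equation}
Indeed, we then have
$\omega_i^+-\omega_i\le\alpha y_i\omega_i^+\le e^\epsilon\alpha y_i\nu_i$.
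By~\eqref{eq:load}, each update raises $\ones^T\omega$ by at most
$e^\epsilon\alpha$, so $\ones^T\omega\le1+e^\epsilon\eta\le1+2\epsilon$
throughout. At the end $\omega_i=p_ie^{\eta\bar y_i}$, where $\bar y$ is the
average kept load, which is the required bound. If we reject instead,
then~\eqref{eq:reject} gives
$\Wopt\le(1+\epsilon)(1+2\epsilon)+2\epsilon\le1+6\epsilon$.

\paragraph{Few solvers.}
If $\eta\le\epsilon^2m/N$, we use ordinary multiplicative weights. Take $M=m$,
use one auction for each price $\nu=\omega$, and keep every reply.
By~\eqref{eq:load} we have $\alpha y_i\le\epsilon$, which gives~\eqref{eq:lag}.

\paragraph{The auction.}
Now suppose that $\eta\le\epsilon^2\phi m^2/(14\Delta(1+\ln m))$, and take
$M=\lceil m^2/2\rceil$. Each auction has $m$ \emph{ticks}, not counting the steps
added to estimate $\pi$. Let $\lambda_t=1+\epsilon(m-t)/m$ for $t=1,\dots,m$. In
auction $r$ we use the prices
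\[
\nu^{r,1}=\lambda_1\omega,\qquad
\nu^{r,t}=\min\{\nu^{r,t-1},\ \lambda_t\omega\}\quad(t>1),
\]
where $\omega$ is the current weight vector and the minimum is coordinatewise.
These prices never rise within an auction.

Let $\omega^r$ be the weights at the start of auction $r$, and let
$q^{r,t}=\lambda_t\omega^r$. This is the price we would have reached with no
updates. Since weights only grow and $\lambda_t$ decreases,
\begin{equation}\label{eq:sandwich}
\phi\ones\le q^{r,t}\le\nu^{r,t}\le q^{r+1,t}.
\end{equation}
We keep the reply at tick $(r,t)$ exactly when its load satisfies
\[
g^{r,t}:=y^T(\nu^{r,t}-q^{r,t})\le6\Delta/m.
\]

\paragraph{At least half of the replies are kept.}
The function $\Psi(\nu)=\ln(\pi(\nu)/\nu_0)$ is nonincreasing in every
coordinate. It is nonnegative at any price at which we did not reject. Consider
such a tick, drop the superscripts, and split $g=g_0+g'$, where
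$g_0=y_0(\nu_0-q_0)$. By~\eqref{eq:subgrad} and~\eqref{eq:load},
\[
\pi(q)\ge\pi(\nu)+\hat Wg'\ge\pi(\nu)(1+g'/2).
\]
Since $0\le g'\le1$, we have $\ln(1+g'/2)\ge g'/3$. Since $y_0\le1/\nu_0$, we
also have $\ln(\nu_0/q_0)\ge(\nu_0-q_0)/\nu_0\ge g_0$. Together these give
\[
\Psi(q^{r,t})-\Psi(\nu^{r,t})\ge g^{r,t}/3.
\]

Suppose all $m$ auctions are completed without rejection. Fix $t$ and sum over
$r$. By~\eqref{eq:sandwich} we have $\Psi(q^{r+1,t})\le\Psi(\nu^{r,t})$, so the
sum telescopes:
\[
\sum_{r=1}^m g^{r,t}\le3\Psi(q^{1,t})\le3\Delta.
\]
The last step uses $\pi\le N\Wopt\le16Nd$. For each $t$, the reply is therefore
kept in at least half of the auctions. Hence, unless we reject, we reach $M$ kept
replies within $m$ auctions.

\paragraph{Prices stay close to the weights.}
It remains to prove~\eqref{eq:lag}. Fix a kept tick $t$ of auction $r$ and a
coordinate $i$. Let $t_0\le t$ be the last tick at which
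$\nu_i^{r,t_0}=\lambda_{t_0}\omega_i$, where $\omega_i$ is the weight just before
that tick. Such a tick exists, because the first tick qualifies. The clock of
coordinate $i$ is paused from $t_0$ through $t$. For $t_0<u\le t$, it follows that
\[
\nu_i^{r,u}-q_i^{r,u}\ge(\lambda_{t_0}-\lambda_u)\omega^r_i\ge\epsilon\phi(u-t_0)/m.
\]
All terms of $g^{r,u}$ are nonnegative, so a kept reply at tick $u$ has
\[
y_i\le\frac{6\Delta}{\epsilon\phi(u-t_0)}.
\]
At tick $t_0$ itself, $y_i\le1/\nu_i\le1/\phi$. Summing the harmonic series, the
kept loads on coordinate $i$ from $t_0$ through $t$ total at most
\[
\frac1\phi+\frac{6\Delta(1+\ln m)}{\epsilon\phi}
\le\frac{7\Delta(1+\ln m)}{\epsilon\phi}\le\frac{\epsilon}{\alpha},
\]
where the last step uses $\alpha\le2\eta/m^2$. The weight has therefore grown by
a factor of at most $e^\epsilon$ since just before tick $t_0$, when it was at
most $\nu_i^{r,t_0}=\nu_i^{r,t}$. This proves~\eqref{eq:lag} and
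Lemma~\ref{lem:epoch}.\qed

\subsection{Welfare}

We now prove Theorem~\ref{thm:upper}. Write $L=\ln(2nd/\epsilon)$.

\paragraph{Finding the scale.}
In the original units, run Lemma~\ref{lem:clock} with $p=\ones/d$ and accuracy
$1/2$. It gives $\Wopt/2\le\bar W\le d\Wopt$. Let $U$ be a lower estimate of
$\bar W$ with error at most $1/4$. Since $\Wopt\ge1$, we have
$U/d\le\Wopt\le4U$.

Consider the guesses $V_j=(1+\epsilon)^jU/(4d)$, from $j=0$ to the first guess
that is at least $4U$. All of them satisfy $V_j\ge\Wopt/(16d)$. The smallest
cannot be rejected, because $\Wopt\ge4V_0>(1+6\epsilon)V_0$. The largest is at
least $\Wopt$, and we treat it as rejected. Binary search, with
$O(\log(2L/\epsilon))$ tests, finds a guess $V$ that passed its test and whose
successor is rejected. Thus
\begin{equation}\label{eq:scale}
\Wopt\le(1+6\epsilon)(1+\epsilon)V.
\end{equation}
The two parts of the theorem use different tests.

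\paragraph{Part (a).}
Take $\epsilon=1/4$. We may assume $R\le\lceil\sqrt d\rceil$, since the claimed
bound does not increase beyond that point. If $R$ is too small to find the scale
and give each test one auction, then $R=O(\log L)$ and the guarantee after
Lemma~\ref{lem:clock} suffices.

Otherwise each test receives $m=\Omega(R/\log L)$ auctions. It runs one epoch
with $p=\ones/D$, $\phi=1/D$, and the largest permitted $\eta$. Since $\Delta$
and $1+\ln m$ are $O(L)$,
\[
\eta=\Omega\big(\min\{1,\ R/n+R^2/d\}/(L^2\log^2L)\big).
\]
If the test passes, then $\bar y_i\le\ln(2D)/\eta$ for all $i$, so we obtain
welfare at least $\eta V/\ln(2D)$. Together with~\eqref{eq:scale}, this proves (a).

\paragraph{Part (b).}
Each test runs $K=\lceil\epsilon^{-2}\ln D\rceil$ epochs with $\eta=\epsilon$ and
$\phi=\epsilon^2/D$, and passes if none of them rejects. By
Lemma~\ref{lem:epoch}, an epoch needs $O(\epsilon^{-3/2}L\min\{n,\sqrt d\})$
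auctions. We start from $p=\ones/D$, and after each epoch we set
\[
p_i\leftarrow(1-\epsilon^2)\frac{p_ie^{\epsilon\bar y_i}}{1+e^\epsilon\epsilon}+\frac{\epsilon^2}{D}.
\]
This preserves $\ones^Tp\le1$ and $p\ge\phi\ones$. Let $Y_i$ be the average of
$\bar y_i$ over the $K$ epochs. At the end,
\[
1\ge p_i\ge D^{-1}\exp\big(K(\epsilon Y_i-e^\epsilon\epsilon-2\epsilon^2)\big).
\]
Hence $Y_i\le e^\epsilon+3\epsilon\le1+5\epsilon$, and we obtain welfare at least
$V/(1+5\epsilon)$. By~\eqref{eq:scale}, this is at least $(1-12\epsilon)\Wopt$.
There are $O(L)$ tests of $O(\epsilon^{-2}L)$ epochs each. Replacing $\epsilon$
by $\epsilon/12$ proves (b).\qed

\section{Model extensions}

\paragraph{Very many solvers.}
The guarantee of Theorem~\ref{thm:upper} weakens with $\log n$. For deterministic
mechanisms, some dependence on $n$ is unavoidable.

\begin{theorem}\label{thm:many}
Let $1\le R\le d$ and $0<\epsilon\le1$. If $n\ge(2d/\epsilon)^{R+3}$, a
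deterministic mechanism with $R$ auctions guarantees at most
$(1+\epsilon)^2R/d$. Conversely, a deterministic mechanism with $R$ auctions
guarantees $R/(4d)$ for every $n$.
\end{theorem}

Together with Lemma~\ref{lem:clock}, this shows that, when $n$ is unrestricted,
the supremum of the deterministic guarantees for one auction is exactly $1/d$.

\begin{proof}
The converse is a standard cutting plane argument, given in
Appendix~\ref{app:cut}. For the first statement, let $G=0$,
$a_i=e_i+(\epsilon/d)\ones$, and $\theta=\epsilon/(2d)$. Then
$\theta a_{i'}\le a_i$ for all $i$ and $i'$. Let option $(r,i)$ have bundle
$\theta^ra_i$ and value $\theta^r$, so that its surplus is
$\theta^r(1-a_i^T\nu)$. Every solver will hold the options
$(1,h_1),\dots,(R,h_R)$. In addition, $Q=\lceil d\theta^{-(R+1)}\rceil$ special
solvers will hold all the options $(R+1,i)$. The starting price $P=2$ is valid.

We choose the $h_r$ as the mechanism runs. In auction $r$, all solvers reply zero
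while $\max_i(1-a_i^T\nu)\le0$. At the first price where this maximum is
positive, let $h_r$ attain it. (If there is no such price, choose $h_r$
arbitrarily.) For the rest of the auction, all solvers reply with the best of
$(1,h_1),\dots,(r,h_r)$.

These replies are valid whatever we choose later. When $h_r$ is chosen, option
$(r,h_r)$ has larger surplus than the empty option and than every $(r',i)$ with
$r'>r$. Its bundle is also at least as large as theirs in every coordinate, so
falling prices preserve its advantage.

Once the allocation is announced, let the special solvers be the $Q$ solvers with
the smallest $\ones^Tx_k$. Their utilities are at most $\ones^Tx_k$, and so total
at most $Qd/n\le\epsilon$. Every other solver has utility at most $\ones_H^Tx_k$,
where $H=\{h_1,\dots,h_R\}$. The welfare is therefore at most $R+\epsilon$.

On the other hand, let each special solver put weight
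$1/((1+\epsilon)Q\theta^{R+1})\le1/d$ on each option $(R+1,i)$. Since
$\sum_ia_i=(1+\epsilon)\ones$, this uses exactly the order, and it shows that
$\Wopt\ge d/(1+\epsilon)$.
\end{proof}

\paragraph{Price improvement.}
Suppose the public market quotes fixed prices $p^*$, so that $G(x)=p^{*T}x$.
Subtracting $p^{*T}x$ from every utility and $p^*$ from every price gives a
market with $G=0$, whose welfare is the gain over the public market. Our theorems
therefore also describe the fraction of this gain that auctions with reserve
prices $p^*$ can guarantee.

\paragraph{Richer replies.}
Both lower bounds still hold if solvers report the value of the bundle they
request, since that value is determined by the chosen option. They do not cover
prices that differ across solvers, sealed bids that describe a whole menu, or
partial fills that change solvers' holdings during the auction.

\section{Conclusion}

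With one asset, a falling price solves the welfare problem. With $d$ assets and
$n$ truthful solvers, any mechanism that broadcasts prices and settles at the end
must, in the worst case, raise prices about $\min\{n,\sqrt d\}$ times to secure a
constant fraction of optimal welfare. Up to logarithmic factors, pausing the
clocks of assets in demand achieves this bound.

We leave three questions open. The first is to determine the logarithmic factors.
The second is whether randomization can achieve roughly $\sqrt d$ auctions with
no dependence on $n$, which Theorem~\ref{thm:many} rules out for deterministic
mechanisms. The third concerns incentives. Our lower bounds apply even to solvers
who answer honestly, but our mechanism relies on honest answers, and we do not
know whether payments can sustain its guarantee in equilibrium.

\appendix

\section{Surplus from quantities}\label{app:values}

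We show how to estimate $\pi$ during an auction. Begin at a price $\nu^0$ that is
at least $P\ones$ and at least the first intended price. There $\pi(\nu^0)=0$.
Replace each intended step, from $\nu'$ down to $\nu$, by $T$ equal steps
$\delta=(\nu'-\nu)/T$. Let $z^l$ be the total demand after $l$ of these steps.
Applying~\eqref{eq:subgrad} in both directions to each step and summing gives
\[
\sum_{l=0}^{T-1}\delta^Tz^l\ \le\ \pi(\nu)-\pi(\nu')\ \le\ \sum_{l=1}^{T}\delta^Tz^l.
\]
The two sums differ only in their end terms, and $0\le z^l\le N\ones$, so they
differ by at most $N\ones^T\delta$. Accumulating the left-hand sums therefore
gives a lower estimate of $\pi$ at every intended price, with error at most
$N\ones^T\nu^0/T$. Choosing $T$ large makes this as small as required. Prices
still only fall, so the number of auctions is unchanged.

\section{Cutting planes}\label{app:cut}

We prove the converse in Theorem~\ref{thm:many} by the classical center of
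gravity method. We use Gr\"unbaum's theorem~\cite{Gru}: a closed halfspace that
contains the centroid of a convex body contains at least a $1/e$ fraction of its
volume.

Let $C_0=\{p\ge0:\ones^Tp=1\}$, which has dimension $d-1$. In auction $r$, apply
Lemma~\ref{lem:clock} with $\epsilon=1/10$ and with $p$ equal to the centroid of
$C_{r-1}$. Call the resulting demand $\bar z^r$, and set
\[
C_r=\{p\in C_{r-1}:p^T\bar z^r>1\}.
\]
This convex set is relatively open in $C_0$. It is therefore either empty, in
which case we stop, or it has positive volume and a strictly positive centroid.
By Gr\"unbaum's theorem, the final set has at most a $(1-1/e)^R\le e^{-R/3}$
fraction of the volume of $C_0$.

Let $Y$ be the least number such that some convex combination of the $\bar z^r$
is at most $Y\ones$. Mixing the replies gives welfare at least
$0.9\,\Wopt/\max\{1,Y\}$, so we may assume $Y>1$. By the minimax theorem, some
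$p^\circ\in C_0$ satisfies $p^{\circ T}\bar z^r\ge Y$ for all $r$. Since
$\bar z^r\ge0$, the final set contains $ap^\circ+(1-a)C_0$ for every
$a\in(1/Y,1)$. Comparing volumes gives $(1-1/Y)^{d-1}\le e^{-R/3}$. For $R\le d$,
the guarantee is therefore at least
\[
0.9\big(1-e^{-R/(3d)}\big)\ge0.9\big(1-e^{-1/3}\big)\frac Rd\ge\frac{R}{4d}.
\]

\end{document}
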